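# THE LEAST VIOLATION OF INCONSISTENT SYSTEMS OF CONVEX INEQUALITIES

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** A method that minimizes the residual of a system of inequalities can certify consistency by the size of that residual only if its tolerance lies below the least violation of every inconsistent system of the same size. We study this threshold for convex systems with integer coefficients bounded by a sufficiently large $H$, writing the smallest positive least violation as $H^{-e}$. For a linear matrix inequality of order $m$, we prove that $e=2^{\Theta(m^2)}$, whereas repeated squaring gives only $2^{\Theta(m)}$. For $p$ convex quadratic inequalities in $n$ variables with $11\le p\le\sqrt n$, we prove that $e=n^{\Theta(p)}$. For a single strongly convex quartic inequality, we prove that $e=2^{\Theta(n)}$. We also obtain strictly feasible semidefinite programs of order $m$, with bounded integer data, in which every solution has an entry with $2^{\Omega(m^2)}$ digits before the point. The order $m^2$ is optimal.

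2020 Mathematics Subject Classification. Primary 90C22, 90C25; Secondary 14P10, 65K05.

## 1. Introduction

A system of equations and inequalities

$$F(x)=0,\qquad G(x)\le 0 \tag{1.1}$$

is often solved only to learn whether it has a solution. El-Alem, Abdel-Aziz, and El-Bakry [4] give this reason for their projected Hessian Gauss-Newton algorithm, with interior-point methods in mind. They minimize $\|W(x)G(x)\|^2$ subject to $F(x)=0$, where the indicator matrix $W(x)$ selects the nonnegative components of $G(x)$. A run usually ends with a residual that is small but not zero. In this paper, we ask how small it must be to prove that a solution exists. We treat convex systems, for which the minimization has no false stationary points.

For inequalities $g_i(x)\le0$, $i=1,\dots,p$, and for a linear matrix inequality $\mathcal A(x)=A_0+\sum x_iA_i\succeq0$, the *violation* is, respectively,

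$$v(x)=\max\{0,g_1(x),\dots,g_p(x)\},\qquad v(x)=\max\{0,-\lambda_{\min}(\mathcal A(x))\}. \tag{1.2}$$

The *least violation* is $\nu=\inf_x v(x)$. The *tolerance exponent* of a class of systems is

$$e=\sup\frac{\log(1/\nu)}{\log H}, \tag{1.3}$$

where the supremum runs over the members of the class that have $\nu>0$ and integer coefficients of absolute value at most $H$. A violation below $H^{-e}$ proves that $\nu=0$, and hence proves consistency when the infimum is attained. No larger tolerance has this property.

Upper bounds on $e$ come from real algebraic geometry. See Jeronimo, Perrucci, and Tsigaridas [7] for general polynomial systems, and Grigoriev and Pasechnik [6] for systems with few quadratics. For semidefinite programs of order $m$ with $p$ variables or constraints, Porkolab and Khachiyan [14] bound the number of digits of the smallest solution, and of the least violation on a ball, by $m^{O(\min\{p,m^2\})}\log H$.

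The convex examples known to us are far from these bounds. They descend from Khachiyan's chain $x_{j+1}\ge x_j^2$ (cf. Pataki and Touzov [13]), which spends one constraint, or one $2\times2$ block, on each squaring. This gives the exponent $2^{\Theta(m)}$ for a matrix inequality and, up to factors polynomial in $n$, the exponent $2^{\Theta(p)}$ for $p$ quadratics. These are also the orders that occur in the error bounds of Sturm [19] and Wang and Pang [20]; see [1, 9] for general polynomial error bounds. For one convex polynomial, Slot, Steurer, and Wiedmer [17] show that the minimum can be approximated in polynomial time, but this does not determine its sign.

Optimal values can have much larger algebraic degrees than these examples suggest [5, 11, 12]. A number of large degree need not be small, however, so the degrees give no lower bound on $e$.

We show that the algebraic upper bounds describe the true behavior. For $H$ larger than an absolute constant, Theorems 3.9–3.11 give the following bounds, in which $C$ is an absolute constant.

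| Class | Lower bound on $e$ | Upper bound on $e$ |
|---|---|---|
| Linear matrix inequality of order $m\ge44$ | $\frac16\,2^{(m/85)^2}$ | $2^{Cm^2}$ |
| $p$ convex quadratics in $n$ variables, $11\le p\le n$ | $\frac19(3n/p)^{p/20}$ | $\min\{n^{Cp},2^{Cn}\}$ |
| One convex quartic in $n\ge2$ variables | $\frac13(2^n-2)$ | $2^{Cn}$ |

The lower bounds are our contribution. The upper bounds follow from quantifier elimination. In all our examples the least violation is attained, and in the last two classes every constraint is strongly convex. Theorem 3.12 deduces lower bounds on the size of solutions of strictly feasible semidefinite programs. The examples are described in Section 2 and analyzed in Section 3.

We use the following notation. The symbol $\|\cdot\|$ stands for the Euclidean norm of a vector and the Frobenius norm of a matrix, and $\|\cdot\|_2$ for the spectral norm. For real matrices, $\langle X,Y\rangle=\operatorname{tr}X^TY$. For complex vectors, $\langle V,U\rangle=\sum V_j\overline{U_j}$. The *quadratic part* of a polynomial of degree at most two is its homogeneous part of degree two.

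## 2. Construction framework

Each construction starts from nonlinear equations whose solution has a very small nonzero coordinate. Convex constraints force these equations to hold exactly, and one more condition excludes the solution because of that coordinate. The point is to force many equations with few constraints. Throughout, $h$ is a positive integer and $t=1/h$.

The first construction obtains $q^2$ successive squarings from the square of one matrix of order $6q$. Its pattern $(i,i+d,i+2d)$ is that of Ruzsa and Szemerédi [15]. Unwanted products are allowed to remain, provided they have higher order, as in Strassen's degeneration of matrix multiplication [18]. The blocks (2.3) and (2.4) are matrix versions of moment and localizing matrices (Lasserre [10]).

**CONSTRUCTION 2.1** (a linear matrix inequality).

STEP 0 (indices). Given $q$, set $N=q^2$. Write each $\tau\in\{1,\dots,N\}$ as $\tau=(d-1)q+i$ with $1\le d,i\le q$. We call $d$ the *span* of $\tau$.

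STEP 1 (inputs). For $\xi\in\mathbb R^N$, let $A(\xi)$ be the symmetric matrix of order $6q$ that has $\xi_\tau$ in the positions

$$(i,\ q+i+d),\qquad (q+i+d,\ 3q+i+2d)$$

and in their transposes, and has zeros elsewhere. These positions are all distinct, so $\|A(\xi)\|=2\|\xi\|$.

STEP 2 (outputs). For a symmetric matrix $Z$ of order $6q$, let $z_\tau(Z)$ be its entry in position $(i,\ 3q+i+2d)$. These positions are also distinct. Put

$$\varphi(Z)=\big(t,z_1(Z),\dots,z_{N-1}(Z)\big)\in\mathbb R^N. \tag{2.1}$$

Let $\Pi Z$ be obtained from $Z$ by keeping the entries $z_1,\dots,z_{N-1}$ and their transposes and setting the others to zero. Then

$$\|\Pi Z\|^2=2\sum_{\tau<N}z_\tau(Z)^2,\qquad \|A(\varphi(Z))\|^2=4t^2+2\|\Pi Z\|^2. \tag{2.2}$$

STEP 3 (constraints). The unknowns are symmetric matrices $Z,M_3,M_4,Y$ of order $6q$. With $A=A(\varphi(Z))$, which is affine in $Z$, impose

$$\begin{bmatrix}I&A&Z\\A&Z&M_3\\Z&M_3&M_4\end{bmatrix}\succeq0, \tag{2.3}$$

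$$\begin{bmatrix}I&A\\A&Z\end{bmatrix}-16\begin{bmatrix}Z&M_3\\M_3&M_4\end{bmatrix}\succeq0, \tag{2.4}$$

$$\begin{bmatrix}I&Z-\Pi Z\\Z-\Pi Z&Y\end{bmatrix}\succeq0, \tag{2.5}$$

$$4t^2+2\operatorname{tr}M_4-\operatorname{tr}Z-2\operatorname{tr}Y\ge0, \tag{2.6}$$

$$-z_N(Z)\ge0. \tag{2.7}$$

STEP 4 (integer data). Multiply (2.3)–(2.6) by $h^2$, and place the five blocks on the diagonal of one matrix. Its order is $42q+2$.

The second construction computes a $K$th power with ten convex quadratic inequalities, however large $K$ is. Its analysis perturbs a positive definite Lagrangian, an idea also used by Cifuentes, Agarwal, Parrilo, and Thomas [3] to prove that semidefinite relaxations are exact.

**CONSTRUCTION 2.2** (convex quadratic inequalities).

STEP 0 (unknowns). Given $r$ and $K$, introduce $w_k=\alpha_k+\mathrm i\beta_k\in\mathbb C$ and $V_k\in\mathbb C^K$ for $k=1,\dots,r$. Their real and imaginary parts form a vector $x\in\mathbb R^{2r(K+1)}$.

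STEP 1 (affine functions). Set $s_1=t$ and, for $k=1,\dots,r$,

$$s_{k+1}=\tfrac12\operatorname{Re}V_{k,K},\qquad U_k=\big(1-w_k,\ V_{k,1},\dots,V_{k,K-2},\ V_{k,K-1}+V_{k,K}\big). \tag{2.8}$$

STEP 2 (quadratic functions). Define real polynomials $P_{k1},\dots,P_{k5}$ and $Q$ by

$$\begin{gathered}P_{k1}=\alpha_k-s_k\beta_k,\qquad P_{k2}=\beta_k-s_k+s_k\alpha_k,\\ P_{k3}+\mathrm iP_{k4}=\langle V_k,U_k\rangle-w_k,\qquad P_{k5}=\|U_k\|^2-1,\\ Q=\sum_{k=1}^r\big(3|w_k|^2-4s_k\beta_k+\|V_k\|^2\big).\end{gathered} \tag{2.9}$$

STEP 3 (constraints). Impose the $10r+1$ inequalities

$$Q\pm\tfrac18P_{kj}\le0\qquad(k=1,\dots,r;\ j=1,\dots,5), \tag{2.10}$$

$$Q+\theta s_{r+1}\le0, \tag{2.11}$$

where $\theta=\pm1$ is the sign of the number $\sigma_{r+1}$ in Lemma 3.5.

STEP 4 (integer data). Multiply every inequality by $16h$.

The third construction borrows the energy-conserving quadratic term of the dyadic model of fluid flow (see Katz and Pavlović [8]).

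**CONSTRUCTION 2.3** (one quartic inequality).

STEP 0 (equations). For $x\in\mathbb R^n$, with the convention $x_{n+1}=0$, set

$$E_1(x)=x_1-t+x_1x_2,\qquad E_j(x)=x_j-x_{j-1}^2+x_jx_{j+1}\quad(j=2,\dots,n). \tag{2.12}$$

STEP 1 (constraint). Impose $h^2f(x)\le0$, where

$$f(x)=\|E(x)\|^2+64\big(\|x\|^2-tx_1\big)^2+x_n^2. \tag{2.13}$$

In all three constructions the final coefficients are integers. Each is a sum of a bounded number of terms, so each has absolute value at most $C_0h^2$, where $C_0$ is an absolute constant.

## 3. Violation analysis

We now estimate the least violations of the three systems and compare them with general lower bounds. The parameters are subject to the following assumptions.

(A1) The integer $h$ satisfies $h\ge208$.

(A2) The integers $q,r,K,n$ satisfy $q\ge1$, $r\ge1$, $K\ge3$, and $n\ge2$.

### 3.1. Important lemmas

The first four lemmas concern Construction 2.1. We begin with the property for which its pattern was chosen.

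**LEMMA 3.1.** *Let $1\le\tau\le N$. If $\xi_\sigma=0$ for all $\sigma>\tau$, then $z_\tau(A(\xi)^2)=\xi_\tau^2$, and $z_\sigma(A(\xi)^2)=0$ for all $\sigma>\tau$.*

PROOF. Write $A=A(\xi)$ and $\tau=(d-1)q+i$. Then

$$z_\tau(A^2)=\sum_{j=1}^{2q}A_{i,\,q+j}\,A_{q+j,\,3q+i+2d}. \tag{3.1}$$

The first factor is zero or a coordinate whose index has span $j-i$. The second is zero or a coordinate whose index has span $i+2d-j$. If $j\ne i+d$, one of these two numbers exceeds $d$. An index of span greater than $d$ is greater than $\tau$, so the term vanishes. The term with $j=i+d$ equals $\xi_\tau^2$.

The second assertion is the first one applied with $\sigma$ in place of $\tau$. □

The next lemma shows that the unwanted products in (3.1) do not slow down the squaring.

**LEMMA 3.2.** *Let assumptions (A1) and (A2) hold. Then there is $\xi\in\mathbb R^N$ such that*

$$\xi=\varphi(A(\xi)^2),\qquad \|A(\xi)\|\le\tfrac14,\qquad \xi_N^2\le h^{-2^{N-1}}. \tag{3.2}$$

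PROOF. If $\|\xi\|\le1/8$, then $\|A(\xi)\|\le1/4$, and (2.2) gives

$$\|\varphi(A(\xi)^2)\|^2\le t^2+\tfrac12\|A(\xi)\|^4\le t^2+\tfrac1{512}\le\tfrac1{64}.$$

By Brouwer's theorem, some $\xi$ satisfies the first two conditions in (3.2).

Fix $\tau<N$. Let $\xi'=(\xi_1,\dots,\xi_\tau,0,\dots,0)$, $A=A(\xi)$, $A'=A(\xi')$, and $\eta=\|\xi-\xi'\|$. Both matrices have norm at most $1/4$, and $\|A-A'\|=2\eta$. Hence

$$\|A^2-A'^2\|=\|A(A-A')+(A-A')A'\|\le\eta. \tag{3.3}$$

The vector $(z_\tau,\dots,z_{N-1})$ takes the value $(\xi_{\tau+1},\dots,\xi_N)$ at $A^2$. By Lemma 3.1, it takes the value $(\xi_\tau^2,0,\dots,0)$ at $A'^2$. From (2.2) and (3.3), we obtain $\eta\le\xi_\tau^2+\eta/\sqrt2$. Therefore,

$$|\xi_{\tau+1}|\le\eta\le4\xi_\tau^2. \tag{3.4}$$

Since $\xi_1=t$, induction gives $4|\xi_N|\le(4t)^{2^{N-1}}$. The last condition in (3.2) follows from $4t\le h^{-1/2}$. □

The following lemma is the main step. It shows that the convex constraints force a nonconvex matrix equation.

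**LEMMA 3.3.** *Every solution of (2.3)–(2.6) satisfies $Z=A^2$.*

PROOF. By (2.3), the matrix $D=Z-A^2$ is positive semidefinite. The leading block of (2.4) gives $Z\preceq I/16$, and so $\|A\|_2\le1/4$.

Factor the matrix in (2.3) as $(T_i^TT_j)_{i,j=0}^2$, where each $T_i$ has $6q$ columns. Put

$$R_1=T_1-T_0A,\qquad R_2=T_2-T_1A.$$

Then $R_1^TR_1=D$. Multiplying (2.4) by $[\,-A\ \ I\,]$ on the left and by its transpose on the right gives $R_1^TR_1-16R_2^TR_2\succeq0$. Thus $\|R_2\|\le\|R_1\|/4$. Because $T_2-T_0A^2=R_2+R_1A$, we have

$$\|T_2-T_0A^2\|^2\le\big(\tfrac14+\tfrac14\big)^2\|R_1\|^2=\tfrac14\operatorname{tr}D.$$

Since $T_0^TT_0=I$ and $T_0^TT_2=Z$, the left side equals $\operatorname{tr}M_4-\|Z\|^2+\|Z-A^2\|^2$. Hence

$$\operatorname{tr}M_4-\|Z\|^2\le\tfrac14\operatorname{tr}D. \tag{3.5}$$

On the other hand, (2.5) gives $\operatorname{tr}Y\ge\|Z-\Pi Z\|^2$. Using (2.2) and (2.6), we obtain

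$$\begin{aligned}\operatorname{tr}D&=\operatorname{tr}Z-4t^2-2\|\Pi Z\|^2\\&\le2\operatorname{tr}M_4-2\operatorname{tr}Y-2\|\Pi Z\|^2\le2\big(\operatorname{tr}M_4-\|Z\|^2\big).\end{aligned} \tag{3.6}$$

Inequalities (3.5) and (3.6) give $\operatorname{tr}D\le\frac12\operatorname{tr}D$. Since $D\succeq0$, it follows that $D=0$. □

**LEMMA 3.4.** *Let assumptions (A1) and (A2) hold. Then the violation of Construction 2.1 has bounded sublevel sets, and*

$$0<\nu\le h^{-2^{q^2-1}}. \tag{3.7}$$

PROOF. Suppose that the system has a solution, and put $\xi=\varphi(Z)$. By Lemma 3.3, $Z=A(\xi)^2$. Lemma 3.1 and (2.7) give $\xi_N^2=z_N(Z)\le0$, so $\xi_N=0$. If $\tau<N$ and $\xi_\sigma=0$ for all $\sigma>\tau$, then

$$0=\xi_{\tau+1}=z_\tau(Z)=\xi_\tau^2.$$

Downward induction gives $\xi_1=0$, which contradicts $\xi_1=t$. The system is therefore inconsistent.

Next, suppose that the violation at a point is at most $\varepsilon$. Then each of the unscaled blocks (2.3)–(2.6) is $\succeq-\varepsilon I$. The diagonal blocks of (2.3) and (2.4) give

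$$-\varepsilon I\preceq Z\preceq\tfrac{1+\varepsilon}{16}I,\qquad -\varepsilon I\preceq M_4\preceq\tfrac1{16}(Z+\varepsilon I).$$

The matrix $M_3$ is then bounded, being an off-diagonal block of a positive semidefinite matrix with bounded diagonal. Finally, $Y\succeq-\varepsilon I$, and (2.6) bounds $\operatorname{tr}Y$ from above. Thus the sublevel sets are bounded. The least violation is attained, and so it is positive.

For the upper bound, take $\xi$ from Lemma 3.2, and set

$$A=A(\xi),\quad Z=A^2,\quad M_3=A^3,\quad M_4=A^4,\quad Y=(Z-\Pi Z)^2.$$

Then $A=A(\varphi(Z))$, as required. The matrices in (2.3) and (2.5) are Gram matrices. The matrix in (2.4) equals $[\,I\ \ A\,]^T(I-16A^2)[\,I\ \ A\,]\succeq0$. By (2.2), condition (2.6) holds with equality. Only (2.7) is violated, by the amount $z_N(A^2)=\xi_N^2$. □

We turn to Construction 2.2. The first task is to identify the point that (2.10) is meant to single out.

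**LEMMA 3.5.** *Let assumptions (A1) and (A2) hold. Define*

$$\sigma_1=t,\qquad \omega_k=\frac{\mathrm i\sigma_k}{1+\mathrm i\sigma_k},\qquad \sigma_{k+1}=\tfrac12\operatorname{Re}\omega_k^K. \tag{3.8}$$

*Let $x_\star$ be the point with $w_k=\omega_k$, $V_{k,j}=\omega_k^j(1-\omega_k)$ for $j<K$, and $V_{k,K}=\omega_k^K$. At $x_\star$ we have $s_k=\sigma_k$ and $V_k=\omega_kU_k$, and all the polynomials in (2.9) vanish. Moreover,*

$$0<|\sigma_{k+1}|\le\tfrac12|\sigma_k|^K. \tag{3.9}$$

PROOF. The equalities $s_k=\sigma_k$ follow from (2.8). Drop the index $k$ and write $\omega=a+\mathrm ib$. Then $a=\sigma^2/(1+\sigma^2)$ and $b=\sigma/(1+\sigma^2)$, so

$$a=\sigma b=|\omega|^2,\qquad b=\sigma(1-a),\qquad |1-\omega|^2=1-|\omega|^2. \tag{3.10}$$

Hence $P_1=P_2=0$ at $x_\star$. At the same point,

$$U=\big(1-\omega,\ (1-\omega)\omega,\dots,(1-\omega)\omega^{K-2},\ \omega^{K-1}\big).$$

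Thus $V=\omega U$, and the last identity in (3.10) gives $\|U\|^2=1$. It follows that $P_3=P_4=P_5=0$. The corresponding term of $Q$ equals $3a-4a+a=0$.

The upper bound in (3.9) holds because $|\omega|\le|\sigma|$. For the lower bound, we show by induction that each $\sigma_k$ is rational and satisfies $0<|\sigma_k|<1$. Suppose that $\sigma$ has these properties. Then $\operatorname{Re}\omega^K$ is rational. If it were zero, $\omega/\overline\omega$ would be a root of unity in $\mathbb Q(\mathrm i)$, and so one of $\pm1,\pm\mathrm i$. This would require $ab=0$ or $|a|=|b|$. Both are impossible, since $b\ne0$ and $a/b=\sigma$. □

**LEMMA 3.6.** *Let assumptions (A1) and (A2) hold. Then every constraint of Construction 2.2 is strongly convex, and*

$$0<\nu\le h^{-K^r/3}. \tag{3.11}$$

PROOF. The quadratic part of $Q$ is

$$\sum_{k=1}^r\big(3|w_k|^2+\|V_k\|^2\big)-2\sum_{k=2}^r\beta_k\operatorname{Re}V_{k-1,K}.$$

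It is at least $\frac12\|x\|^2$, because $2|\beta y|\le2\beta^2+\frac12y^2$. The linear part of $U_k$ has squared norm at most $|w_k|^2+2\|V_k\|^2$. Hence the quadratic part of each $P_{kj}$ has absolute value at most $2\|x\|^2$. The quadratic parts of (2.10) and (2.11) are therefore at least $\frac14\|x\|^2$.

We now find a convex combination of the functions in (2.10) that has its minimum at $x_\star$. With $\omega_k=a_k+\mathrm ib_k$, put

$$L=Q+\sum_{k=1}^r\big(-4a_kP_{k1}-4b_kP_{k2}-2a_kP_{k3}-2b_kP_{k4}+a_kP_{k5}\big). \tag{3.12}$$

By (3.9) and (A1), the absolute values of the multipliers add up to

$$\sum_k\big(7a_k+6|b_k|\big)\le13\sum_k|\sigma_k|\le26t\le\tfrac18.$$

So $L$ is a convex combination of the functions $Q\pm P_{kj}/8$.

Drop the index $k$ again. Since $a=|\omega|^2$, the contribution of one stage to $L$ can be written as

$$4R+\|V-\omega U\|^2-|w-\omega|^2,\qquad R=|w|^2-s\beta-aP_1-bP_2. \tag{3.13}$$

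By Lemma 3.5, the two squared norms in (3.13) vanish at $x_\star$ together with their gradients. Regard $R$ as a function of $(\alpha,\beta,s)$. At $(a,b,\sigma)$, the identities (3.10) give $R=0$ and

$$\partial_\alpha R=a-b\sigma=0,\qquad \partial_\beta R=b-\sigma(1-a)=0,\qquad \partial_sR=-b+ab+b-ab=0.$$

Hence $L(x_\star)=0$ and $\nabla L(x_\star)=0$. Consequently,

$$\max_{k,j,\pm}\big(Q\pm\tfrac18P_{kj}\big)(x)\ge L(x)\ge\tfrac14\|x-x_\star\|^2. \tag{3.14}$$

Thus $x_\star$ is the only solution of (2.10). At $x_\star$, the left side of (2.11) equals $|\sigma_{r+1}|>0$, so the system is inconsistent. By strong convexity the least violation is attained, and hence $\nu>0$. After the scaling in Step 4, inequality (3.9) gives

$$\nu\le16h|\sigma_{r+1}|\le h^{2-K^r}\le h^{-K^r/3},$$

where the last step uses $K^r\ge3$. □

The following lemma treats Construction 2.3.

**LEMMA 3.7.** *Let assumptions (A1) and (A2) hold. Then $\nabla^2f(x)\succeq I$ for all $x\in\mathbb R^n$, and*

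$$0<\min f\le h^{-2^n}. \tag{3.15}$$

PROOF. Write $E(x)=x-(t,0,\dots,0)^T+B(x,x)$, where

$$B(x,u)_j=\tfrac12(x_ju_{j+1}+u_jx_{j+1})-x_{j-1}u_{j-1}$$

and coordinates with index $0$ or $n+1$ are zero. Then $\|B(x,u)\|\le2\|x\|\|u\|$. Let $\|u\|=1$ and $\rho=\|x\|$. Differentiating (2.13) twice and discarding two squares, we obtain

$$\begin{aligned}\tfrac12u^T\nabla^2f(x)u&\ge\|u+2B(x,u)\|^2+2E(x)^TB(u,u)+128(\rho^2-tx_1)\\&\ge1-8\rho-4(\rho+t+2\rho^2)+128(\rho^2-t\rho)\\&\ge\tfrac{31}{32}-13\rho+120\rho^2\ \ge\ \tfrac{31}{32}-\tfrac{169}{480}\ >\ \tfrac12.\end{aligned} \tag{3.16}$$

This proves the first assertion, and so $f$ attains its minimum.

If $f(x)=0$, then $E(x)=0$ and $x_n=0$. For $j\ge2$, the equations $E_j(x)=0$ and $x_j=0$ imply $x_{j-1}=0$. Hence $x=0$, which contradicts $E_1(0)=-t$. So the minimum is positive.

Consider the map with components $t/(1+x_2)$ and $x_{j-1}^2/(1+x_{j+1})$, $j=2,\dots,n$. It sends the box $\prod_j[0,t^{2^{j-1}}]$ continuously into itself, and so it has a fixed point $x$ there. This point satisfies $E(x)=0$. The sum $x^TB(x,x)$ telescopes to zero, and therefore $\|x\|^2-tx_1=x^TE(x)=0$. Thus $f(x)=x_n^2\le t^{2^n}$. □

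Our last lemma is a known consequence of quantifier elimination.

**LEMMA 3.8.** *There is an absolute constant $C_1$ with the following property. Let*

$$S=\{s\in\mathbb R:\ \Psi(s,y)\text{ holds for some }y\in\mathbb R^k\},$$

*where $k\ge1$ and $\Psi$ is a Boolean combination of sign conditions on integer polynomials. Suppose that their degrees are at most $\delta\ge2$ and their coefficients have absolute value at most $\Lambda\ge2$. Then every nonzero boundary point $s$ of $S$ satisfies*

$$\Lambda^{-\delta^{C_1k}}\le|s|\le\Lambda^{\delta^{C_1k}}. \tag{3.17}$$

PROOF. By Basu, Pollack, and Roy [2, Theorem 14.16], the set $S$ is described by sign conditions on univariate integer polynomials whose coefficients have at most $\delta^{O(k)}\log\Lambda$ bits. A boundary point is a root of a nonzero polynomial in this description. Cauchy's bounds for nonzero roots give (3.17). □

### 3.2. Least violation theorems

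Fix an absolute constant $H_0$ so large that, for all $H\ge H_0$, the integer $h=\lceil H^{1/3}\rceil$ satisfies (A1) and $2C_0h^2\le H$. We use this value of $h$ below. The letter $C$ denotes a sufficiently large absolute constant.

**THEOREM 3.9.** *Let $H\ge H_0$ and $m\ge44$. The tolerance exponent of linear matrix inequalities of order $m$, in any number of variables, satisfies*

$$\tfrac16\,2^{(m/85)^2}\le e\le2^{Cm^2}. \tag{3.18}$$

*The lower bound holds even among systems whose violation has bounded sublevel sets.*

PROOF. Take $q=\lfloor(m-2)/42\rfloor$. Then $q\ge1$ and $m\le42q+43\le85q$. Pad Construction 2.1 with an identity block to reach order $m$. Lemma 3.4 gives $0<\nu\le H^{-2^{q^2}/6}$, which proves the lower bound.

For the upper bound, consider any pencil $\mathcal A$ with $\nu>0$. Deleting variables, we may assume that the matrices $A_i$, $i\ge1$, are linearly independent. This does not change $\nu$, and it leaves at most $m^2$ variables. The number $\nu$ is the infimum of

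$$\{s:\ \mathcal A(x)+sI=V^TV\text{ for some }x\text{ and some }V\in\mathbb R^{m\times m}\}.$$

Apply Lemma 3.8 with $\delta=2$ and $k\le2m^2$. □

**THEOREM 3.10.** *Let $H\ge H_0$ and $11\le p\le n$. The tolerance exponent of systems of $p$ convex quadratic inequalities in $n$ variables satisfies*

$$\tfrac19\Big(\frac{3n}p\Big)^{p/20}\le e\le\min\{n^{Cp},2^{Cn}\}. \tag{3.19}$$

*The lower bound holds even among systems of strongly convex inequalities.*

PROOF. Take $r=\lfloor(p-1)/10\rfloor$ and $K=\lfloor n/(2r)\rfloor-1$. Then $p/20\le r\le p/10$ and

$$K\ge5n/p-2\ge3n/p\ge3.$$

Construction 2.2 has at most $p$ inequalities and at most $n$ variables. Add the squares of the unused variables to every constraint, and repeat constraints until there are $p$ of them. Lemma 3.6 gives $0<\nu\le H^{-K^r/9}$, which proves the lower bound.

Now consider any system in the class with $\nu>0$. Lemma 3.8, applied to the set of $s$ for which $g_1(x)\le s,\dots,g_p(x)\le s$ has a solution, gives the bound $2^{Cn}$.

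For the other bound, write $g_i(x)=(x^T,1)\,G_i\,(x^T,1)^T$ with $G_i$ symmetric, and let $J=\operatorname{diag}(0,\dots,0,1)$. Let $\Sigma$ be the unit simplex in $\mathbb R^p$. The function $\sum\lambda_ig_i(x)$ is convex in $x$ and linear in $\lambda$, and $\Sigma$ is compact. The minimax theorem [16] therefore gives

$$\nu=\sup_{\lambda\in\Sigma}\inf_x\sum_i\lambda_ig_i(x)=\sup\Big\{s:\ \sum_i\lambda_iG_i-sJ\succeq0\text{ for some }\lambda\in\Sigma\Big\}. \tag{3.20}$$

The matrix condition says that all principal minors of $2(\sum\lambda_iG_i-sJ)$ are nonnegative. These are integer polynomials of degree at most $n+1$, with coefficients bounded by $(2(n+1)(p+1)H)^{n+1}$. Lemma 3.8 with $k=p$ gives the bound $n^{Cp}$. □

**THEOREM 3.11.** *Let $H\ge H_0$ and $n\ge2$. The tolerance exponent of one convex quartic inequality in $n$ variables satisfies*

$$\tfrac13(2^n-2)\le e\le2^{Cn}. \tag{3.21}$$

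*The lower bound holds even among strongly convex quartics that are sums of squares.*

PROOF. By Lemma 3.7, Construction 2.3 has $0<\nu\le h^{2-2^n}\le H^{-(2^n-2)/3}$. For the upper bound, apply Lemma 3.8 with $\delta=4$ and $k=n$ to the set of $s$ for which $g(x)\le s$ has a solution. □

Finally, we pass by duality from small violations to large solutions.

**THEOREM 3.12.** *Let $H\ge H_0$.*

*(i) For every $m\ge44$, there is a system*

$$X\succeq0,\qquad\langle A_i,X\rangle=b_i\quad(i=0,\dots,k) \tag{3.22}$$

*of order $m$, with integer data bounded by $H$, that has a positive definite solution and whose solutions all satisfy $\log_H\operatorname{tr}X\ge\frac16\,2^{(m/85)^2}$. Conversely, every consistent system (3.22) of order $m$ with such data has a solution with $\operatorname{tr}X\le H^{2^{Cm^2}}$.*

*(ii) For $11\le p\le n$, there is a strictly feasible linear matrix inequality of order $n+p+1$ in $p$ variables, with integer data bounded by $H$, whose solutions $y$ all satisfy $\log_H\sum_i|y_i|\ge\frac19(3n/p)^{p/20}$.*

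PROOF. (i) Let $\mathcal A(x)=A_0+\sum_{i=1}^kx_iA_i$ be the example in Theorem 3.9. Take $b_0=-1$ and $b_i=0$ for $i\ge1$. If $X$ solves (3.22) and $x$ attains the least violation, then

$$-1=\langle\mathcal A(x),X\rangle\ge-\nu\operatorname{tr}X.$$

Hence $\operatorname{tr}X\ge1/\nu$, which is the stated bound.

Since $\nu>0$, the range of $\mathcal A$ has positive distance from the semidefinite cone. Separation gives $X_1\succeq0$, orthogonal to $A_1,\dots,A_k$, with $\langle A_0,X_1\rangle<0$. The violation has bounded sublevel sets, so the span of $A_1,\dots,A_k$ contains no nonzero positive semidefinite matrix. Its orthogonal complement therefore contains some $X_2\succ0$. For small $\varepsilon>0$, a positive multiple of $X_1+\varepsilon X_2$ is a positive definite solution of (3.22).

For the converse, the least trace of a solution is attained. It is a boundary point of the set of values of $\operatorname{tr}V^TV$ subject to $\langle A_i,V^TV\rangle=b_i$ for all $i$, where $V\in\mathbb R^{m\times m}$. Lemma 3.8 completes the proof of (i).

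(ii) Let $G_1,\dots,G_p$ be the matrices of the example in Theorem 3.10, and impose

$$\operatorname{diag}(y)\succeq0,\qquad 2\Big(\sum_iy_iG_i-J\Big)\succeq0. \tag{3.23}$$

If $y$ is a solution and $x$ attains the least violation, then $1\le\sum y_ig_i(x)\le\nu\sum y_i$. This gives the stated bound.

By (3.20), some convex combination $\sum\lambda_ig_i$ has a positive infimum. It is strongly convex, so $\sum\lambda_iG_i\succ0$. Perturb $\lambda$ to make all its components positive. A large multiple of the perturbed vector satisfies (3.23) strictly. □

## 4. Concluding remarks

We have determined the order of $\log e$ for linear matrix inequalities, for one convex quartic inequality, and for $p$ convex quadratic inequalities when $11\le p\le\sqrt n$ or when $p\le n$ is proportional to $n$. A semidefinite constraint of order $m$ can carry out a constant multiple of $m^2$ successive squarings, although its singularity degree is less than $m$. Theorem 3.12 shows that both terms of $\min\{p,m^2\}$ in the bound of Porkolab and Khachiyan are needed. The number of digits can reach $2^{\Omega(m^2)}$, and it can reach $m^{\Omega(p)}$ when $11\le p\le\sqrt m$.

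Theorems 3.10 and 3.11 hold without change for the residual $\|W(x)G(x)\|$ of [4]. That residual is at least $v(x)$, and the points we exhibit violate only one constraint. In these examples the least-squares problem is convex, so every stationary point is a global minimizer. Even an exact minimizer, however, has a residual too small to be told from zero with a number of digits polynomial in $n$, both for the quartic and for quadratics with $p\to\infty$.

Two questions remain open: the best constants in the exponents, and the order of $\log e$ for quadratics when $n/p$ tends to infinity more slowly than every power of $n$. Our lower bounds concern tests that compare a residual with a tolerance, and solutions that are written out in full. They do not exclude other ways of deciding consistency.

## References

[1] S. Basu and A. Mohammad-Nezhad, *Improved effective Łojasiewicz inequality and applications*, arXiv:2211.10034.

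[2] S. Basu, R. Pollack, and M.-F. Roy, *Algorithms in Real Algebraic Geometry*, 2nd ed., Springer, Berlin, 2006.

[3] D. Cifuentes, S. Agarwal, P. A. Parrilo, and R. R. Thomas, *On the local stability of semidefinite relaxations*, Math. Program. **193** (2022), 629–663.

[4] M. M. El-Alem, M. R. Abdel-Aziz, and A. S. El-Bakry, *A projected Hessian Gauss-Newton algorithm for solving systems of nonlinear equations and inequalities*, Int. J. Math. Math. Sci. **25** (2001), 397–409.

[5] H. Fawzi and M. Safey El Din, *A lower bound on the positive semidefinite rank of convex bodies*, SIAM J. Appl. Algebra Geom. **2** (2018), 126–139.

[6] D. Grigoriev and D. V. Pasechnik, *Polynomial-time computing over quadratic maps I: sampling in real algebraic sets*, Comput. Complexity **14** (2005), 20–52.

[7] G. Jeronimo, D. Perrucci, and E. Tsigaridas, *On the minimum of a polynomial function on a basic closed semialgebraic set and applications*, SIAM J. Optim. **23** (2013), 241–255.

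[8] N. H. Katz and N. Pavlović, *Finite time blow-up for a dyadic model of the Euler equations*, Trans. Amer. Math. Soc. **357** (2005), 695–708.

[9] J. Kollár, *An effective Łojasiewicz inequality for real polynomials*, Period. Math. Hungar. **38** (1999), 213–221.

[10] J. B. Lasserre, *Global optimization with polynomials and the problem of moments*, SIAM J. Optim. **11** (2001), 796–817.

[11] J. Nie and K. Ranestad, *Algebraic degree of polynomial optimization*, SIAM J. Optim. **20** (2009), 485–502.

[12] J. Nie, K. Ranestad, and B. Sturmfels, *The algebraic degree of semidefinite programming*, Math. Program. **122** (2010), 379–405.

[13] G. Pataki and A. Touzov, *How do exponential size solutions arise in semidefinite programming?*, SIAM J. Optim. **34** (2024), 977–1005.

[14] L. Porkolab and L. Khachiyan, *On the complexity of semidefinite programs*, J. Global Optim. **10** (1997), 351–365.

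[15] I. Z. Ruzsa and E. Szemerédi, *Triple systems with no six points carrying three triangles*, Combinatorics (Keszthely, 1976), Vol. II, North-Holland, Amsterdam, 1978, pp. 939–945.

[16] M. Sion, *On general minimax theorems*, Pacific J. Math. **8** (1958), 171–176.

[17] L. Slot, D. Steurer, and M. Wiedmer, *Hesse's redemption: efficient convex polynomial programming*, arXiv preprint, 2025.

[18] V. Strassen, *Relative bilinear complexity and matrix multiplication*, J. Reine Angew. Math. **375/376** (1987), 406–443.

[19] J. F. Sturm, *Error bounds for linear matrix inequalities*, SIAM J. Optim. **10** (2000), 1228–1248.

[20] T. Wang and J.-S. Pang, *Global error bounds for convex quadratic inequality systems*, Optimization **31** (1994), 1–12.
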